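\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Differentially Private Equilibrium Algorithms:\\ Pure Privacy at the Cost of One Non-Private Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saddle point, fixed point and optimization problems under pure differential privacy, when each record has a bounded effect on the operator in the $L_1$ norm. Adding Laplace noise to the iterations gives error bounds that grow with the condition number, and the usual perturbation of the solution loses a factor of the dimension. We present an algorithm that avoids both losses. It is $\epsilon$-differentially private, it coincides with the Gaussian mechanism with probability close to one, and it calls an arbitrary non-private solver $1+o(1)$ times in expectation. For strongly monotone problems in dimension $d \geq 1/\epsilon$, it attains the minimax error up to a constant in the maximum norm and up to a logarithm in mean square. The construction extends to every sensitivity set, with the noise governed by its Gaussian width. Finally, we show that the running time has to be random. A private reduction to a solver with the same accuracy must make $\exp(\Omega(d/\ln d))$ calls in the worst case.
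\end{abstract}

\section{Introduction} \label{sec:intro}

A model fitted to personal records can disclose those records, even if only its parameters are published. Differential privacy limits this disclosure by requiring that the distribution of the output change little when one record is replaced \cite{DworkRoth}. We are concerned with its pure form, in which the guarantee is not allowed any probability of failure.

In this work, a data holder has $n$ records and wants to publish the solution of a $d$-dimensional problem. The solution may be the minimizer of an empirical risk, a saddle point, the fixed point of a contraction or, in general, the solution of a monotone variational inequality. Our starting point is the model of Kuru, Birbil, G\"urb\"uzbalaban and Y{\i}ld{\i}r{\i}m \cite{Kuru}, where the gradients of two records differ by at most $S_1$ in the $L_1$ norm. In this model, the Laplace mechanism publishes one averaged gradient with mean squared error $2dS_1^2/(n\epsilon)^2$. For a $\mu$-strongly convex objective with condition number $\kappa$, those authors add Laplace noise to Nesterov's method and optimize the division of the privacy budget among its iterations. With stepsize equal to the inverse smoothness constant, their bound on the objective error is of order
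\begin{equation} \label{eq:kuru}
\sqrt{\kappa}\; \frac{d S_1^2}{\mu n^2 \epsilon^2}.
\end{equation}
The factor $\sqrt{\kappa}$ is the number of iterations that share most of the budget. Thus accuracy is tied to speed. The tie is more costly for saddle point problems, where first-order methods need order $\kappa$ iterations \cite{ZhangHongZhang}. We ask whether a solution can be published about as accurately as a single gradient, and as quickly as it can be computed without privacy.

Earlier work does not achieve this. Further studies of noise schedules \cite{Hong, Biccari} still divide the budget among the iterations. Output perturbation and localization \cite{Chaudhuri, BST, AsiLevyDuchi} avoid the condition number. However, they use only the Euclidean sensitivity, so their bounds have $d^2$ in place of $d$. Objective perturbation needs assumptions on the Hessians of the individual losses \cite{Chaudhuri, Redberg}. Sparse gradients are studied in \cite{Ghazi} for minimization. For saddle points and variational inequalities, the optimal algorithms of \cite{BoobGuzman, BYO, BGM} use Gaussian noise and give only approximate privacy. Among them, \cite{BYO} accepts an arbitrary solver, as we do. Approximate privacy can be made pure by post-processing \cite{Purify}, but the failure probability must then be exponentially small in $d$, which brings back the factor $d^2$.

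\smallskip
\textbf{Contributions:} We give a general reduction from purely private to non-private computation, and use it to answer the question above up to logarithmic factors.

Our first result is the reduction itself (Theorem \ref{thm:main}). It applies whenever the solution is a Lipschitz function of a constant vector added to the equation. With probability $1-\zeta$, it solves the problem once and adds Gaussian noise, at the scale that approximate privacy would require for a failure probability polynomially small in $d/(\epsilon\zeta)$. With the remaining probability, it solves some perturbed problems and corrects the tails of the noise. The result is exactly $\epsilon$-differentially private, and the expected number of solver calls is at most $1+\zeta$. Theorem \ref{thm:general} replaces the $L_1$ ball by an arbitrary sensitivity set.

Our second contribution is the resulting rate for all $\mu$-strongly monotone problems, including constrained ones (Theorem \ref{thm:distance}). For $\epsilon \geq 1/d$, the error in the maximum norm and the mean squared error are of order
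\[
\frac{S_1 \ln d}{\mu n \epsilon} \qquad \text{and} \qquad \frac{S_1^2 \ln d}{\mu^2} \min\Big\{ \frac{d}{n^2\epsilon^2}, \frac{1}{n\epsilon} \Big\}.
\]
When $n \epsilon \geq \ln d$, the first is optimal up to a constant and the second up to a factor $\ln d$. To our knowledge, no purely private algorithm with these rates has appeared for saddle points or variational inequalities, even with unlimited computation. A multi-stage version (Theorem \ref{thm:stages}) bounds the residual and the duality gap. For minimization, it replaces $\sqrt{\kappa}$ in \eqref{eq:kuru} by $\ln(2d/\epsilon)$ and keeps the accelerated gradient complexity. It can also be run without knowing $\mu$, a problem raised in \cite{Kuru}.

Our third result shows that the rare long computations cannot be removed from such a reduction (Theorem \ref{thm:worstcase}). If a reduction never makes more than $q$ calls, its mean squared error is at least of order $d^2/\ln(2q/\epsilon)$, in units in which ours is $d \ln(2d/\epsilon)$, unless $q/\epsilon$ is exponential in $d$. Hence pure privacy separates the expected and the worst-case number of calls by a nearly exponential factor.

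We next describe the techniques and their origins. Our output density is an upper envelope of discounted densities. Envelopes over datasets were used to extend private algorithms in \cite{Borgs}. The closest work is that of Fitzsimons \cite{Fitzsimons}, who combines such an envelope with Maurey's sampling argument \cite{Pisier} to obtain an information-theoretic mechanism for pure query release. Our envelope ranges over perturbed equations. The main new step is to show that a complicated perturbation contributes to it only on a half-space of very small Gaussian measure. This allows exact sampling, by an acceptance rule modeled on the Karp--Luby rule for unions \cite{KarpLuby}. General sensitivity sets are handled with a theorem of Talagrand \cite{Talagrand}. The multi-stage algorithm uses recursive regularization \cite{AllenZhu, BGM} and the cube root allocation of \cite{Kuru}. Query lower bounds for privatizing black boxes were proved in a different model in \cite{Linder}.

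Finally, we comment on the scope. Unlike \cite{Kuru}, we keep the iterates of the solver hidden. The guarantee covers the output and not the running time, which must be hidden too (see \cite{AwanRao}). We work with exact real arithmetic. The constants are large and have not been optimized, and we report no experiments.

\section{Preliminaries} \label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $B_1$ for the unit ball of the $L_1$ norm, and $z$ for a standard Gaussian vector in $\RR^d$. The letters $C$ and $c_0$ denote positive universal constants, which may change from line to line. Throughout, $0 < \epsilon \leq 1$. Differential privacy and the known results that we use are recalled in Appendix \ref{app:known}.

Given a dataset $Y = (y_1, \ldots, y_n) \in \mathcal{Y}^n$, we look for the point $x^\ast \in \RR^d$ with
\begin{equation} \label{eq:problem}
0 \in G_Y(x^\ast) + R(x^\ast), \qquad G_Y(x) = \frac1n \sum_{i=1}^n G(x; y_i).
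\end{equation}
Here $R$ is a maximal monotone operator that does not depend on the data. Examples are zero, the normal cone of a closed convex set, and the subdifferential of a regularizer. Minimization of $F(x) = \frac1n \sum_i f(x;y_i)$ corresponds to $G = \nabla f$. A saddle point problem in $x = (u,v)$ corresponds to $G = (\nabla_u f, -\nabla_v f)$.

\begin{asmp}[Sensitivity set] \label{asmp:sens}
There is a symmetric convex body $K \subset \RR^d$ such that $G(x;y) - G(x;y') \in K$ for all $x$, $y$ and $y'$.
\end{asmp}

\begin{asmp}[Strong monotonicity] \label{asmp:mono}
For every $Y$, the map $G_Y$ is continuous and satisfies $\ip{G_Y(x) - G_Y(x')}{x - x'} \geq \mu \norm{x-x'}^2$, where $\mu > 0$.
\end{asmp}

The model of \cite{Kuru} is the case $K = S_1 B_1$ and $G = \nabla f$. If $\Phi_Y$ is a Euclidean contraction with factor $1-\mu$, then $G_Y(x) = x - \Phi_Y(x)$ satisfies Assumption \ref{asmp:mono}. When $G_Y$ is $L$-Lipschitz, we put $\kappa = L/\mu$.

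Our algorithm interacts with \eqref{eq:problem} only by solving it with the left-hand side $0$ replaced by a vector $g$, which we call a \emph{tilt}.

\begin{defn}[Solution map] \label{defn:map}
A solution map is a $\Lambda$-Lipschitz function $X: \RR^d \to \RR^d$. Two solution maps $X$ and $X'$ are $K$-adjacent if $X'(g) \in X(g + K)$ and $X(g) \in X'(g+K)$ for all $g$. A solver with tolerance $\tau$ is any function $\hat X$ with $\norm{\hat X(g) - X(g)} \leq \tau$ for all $g$.
\end{defn}

A solver may depend on the data in any way. A randomized solver that always meets the tolerance is covered by conditioning on its random bits. We call an algorithm that uses a solver $\epsilon$-differentially private if the privacy inequality holds for all adjacent maps and all their solvers.

\begin{prop} \label{prop:map}
Under Assumptions \ref{asmp:sens} and \ref{asmp:mono}, $X_Y = (G_Y + R)^{-1}$ is a solution map with $\Lambda = 1/\mu$ and $X_Y(0) = x^\ast$. If $Y$ and $Y'$ differ in one record, then $X_Y$ and $X_{Y'}$ are $(K/n)$-adjacent.
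\end{prop}
\begin{proof}
The first claim is Theorem \ref{thm:minty}. If $x = X_{Y'}(g)$, then $x = X_Y(g + G_Y(x) - G_{Y'}(x))$, and $G_Y(x) - G_{Y'}(x) \in K/n$.
\end{proof}

One record therefore moves the solution within the set $X_Y(K/n)$. This set is curved, and its shape depends on the data. For $K = S_1 B_1$, the solution can move a distance of order $S_1/(\mu n)$ along a direction whose $L_1$ norm is of order $\sqrt d$. This is why the Laplace mechanism loses accuracy when it is applied to $x^\ast$.

\section{Differentially Private Gaussian Envelope Algorithm} \label{sec:ge}

We begin with $\Delta B_1$-adjacent maps. Let
\[
\eta = \Delta/d, \qquad a = \epsilon/(12d),
\]
and let the solver have tolerance $\Lambda\eta$. To each index $k = (k', k'') \in \ZZ^d \times \ZZ^d$ we attach a center and a price,
\begin{equation} \label{eq:centers}
m_k = \hat X(\eta k') + \Lambda \eta k'', \qquad b(k) = a \norm{k}_1.
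\end{equation}
The part $k'$ tilts the problem. The part $k''$ shifts the output, and will absorb rounding and solver errors. With $\varphi_\sigma$ the density of $\mathcal{N}(0, \sigma^2 I_d)$, the Gaussian envelope is
\begin{equation} \label{eq:envelope}
p(x) = \sup_k p_k(x), \qquad p_k(x) = e^{-b(k)} \varphi_\sigma(x - m_k).
\end{equation}
Our algorithm, which we abbreviate as DP-GE, returns one sample from the density proportional to $p$. Its privacy comes from the following property.

\begin{prop} \label{prop:privacy}
Let $\sigma \geq 2\Lambda\Delta/\epsilon$. The envelopes $p$ and $p'$ of two $\Delta B_1$-adjacent maps satisfy $p' \leq e^{\epsilon/2} p$ everywhere.
\end{prop}
\begin{proof}
We first note that for all $\xi, r \in \RR^d$ there is $\nu \in \ZZ^d$ with
\begin{equation} \label{eq:rounding}
\norm{\xi - \nu}^2 \leq \norm{\xi - r}^2 + d/4, \qquad \norm{\nu}_1 \leq \norm{r}_1 + d.
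\end{equation}
Indeed, if each coordinate of $r$ is rounded up or down at random without bias, the first inequality holds in expectation and the second always holds.

Fix $x$ and $k$. By adjacency, $X'(\eta k') = X(g)$ for some $g$ with $\norm{g/\eta - k'}_1 \leq d$. Round each coordinate of $g/\eta$ towards $k'$ to obtain $l' \in \ZZ^d$. Then $\norm{l' - k'}_1 \leq d$ and $\norm{g - \eta l'} \leq \eta \sqrt d$. Hence
\[
\hat X'(\eta k') = \hat X(\eta l') + \Lambda \eta r, \qquad \norm{r} \leq \sqrt d + 2, \qquad \norm{r}_1 \leq 3d.
\]
Apply \eqref{eq:rounding} to this $r$ and to $\xi = (x - \hat X(\eta l'))/(\Lambda\eta) - k''$, and put $l = (l', k'' + \nu)$. We get $\norm{l}_1 \leq \norm{k}_1 + 5d$ and $\norm{x - m_l}^2 \leq \norm{x - m'_k}^2 + d\Lambda^2\eta^2/4$. Therefore
\[
\ln \frac{p'_k(x)}{p_l(x)} \leq 5ad + \frac{d \Lambda^2 \eta^2}{8\sigma^2} \leq \frac{5\epsilon}{12} + \frac{\epsilon}{12}.
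\]
Taking the supremum over $k$ proves the claim.
\end{proof}

Evaluating $p$ at a single point is a non-convex problem over an infinite lattice, and $\sum_k \int p_k$ is exponentially large in $d$. We will sample from $p$ without evaluating it. To see the idea, suppose that $k$ has $s$ non-zero coordinates, and move each of them one step towards zero. The price falls by $as$, whereas the center moves by only $O(\Lambda\eta\sqrt s)$. So $p_k$ can be the largest term only at distance of order $\sqrt{s}\,\sigma\epsilon/(\Lambda\Delta)$ standard deviations from $m_k$, in one known direction. The measure of this half-space is exponentially small in $s$. This pays for solving, when $k$ is drawn, all the problems that are simpler than $k$.

We state the sampler for a general countable index set with a distinguished index $0$, since we will use it twice. Besides its center $m_k$ and price $b(k) \geq 0$, each index has a length $c(k) \geq 0$, and $b(0) = c(0) = 0$. For a parameter $\zeta \in (0,1]$, we require the following.
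\begin{itemize}
\item[(C1)] $\sum_{k \neq 0} e^{-c(k)/3} \leq \zeta/(8d)$.
\item[(C2)] Every $k$ with $c(k) > b(k)$ has a parent $\pi(k)$ with $c(\pi(k)) < c(k)$ and
\[
b(k) - b(\pi(k)) \geq v_k t_k + v_k^2/2,
\]
where $v_k = \norm{m_k - m_{\pi(k)}}/\sigma$ and $t_k = \sqrt{2(c(k) - b(k))}$.
\item[(C3)] $\norm{m_k - m_0} \leq \sigma b(k)$ for every $k$.
\end{itemize}
If $c(k) > b(k)$, let $u_k$ be a unit vector with $m_k - m_{\pi(k)} = \sigma v_k u_k$, and let
\[
H_k = \{x : \ip{x - m_k}{u_k} \geq \sigma t_k\}.
\]
Otherwise let $H_k = \RR^d$. Put $\gamma_k = \PP(m_k + \sigma z \in H_k)$. Order the indices by increasing length, breaking ties in a fixed way. Let $M_k(x)$ be the maximum of $p_l(x)$ over the indices $l$ that precede $k$, with $M_0 = 0$. DP-GE repeats the following round until it stops.
\begin{enumerate}
\item Draw an index $k$ with probability proportional to $e^{-c(k)}$.
\item Compute $m_l$ for every $l$ with $c(l) \leq c(k)$. Let $Q_k$ be the number of these indices.
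\item Draw $x$ from $\mathcal{N}(m_k, \sigma^2 I_d)$ conditioned on $H_k$.
\item Stop and return $\hat x = x$ with probability $e^{c(k) - b(k)} \gamma_k \, \big(1 - M_k(x)/p_k(x)\big)_+$.
\end{enumerate}

\subsection{Analysis of DP-GE} \label{sec:analysis}

The next proposition shows that the sampler is exact and rarely leaves the index $0$. A proof is given in Appendix \ref{app:sampler}.

\begin{prop} \label{prop:sampler}
Under \textup{(C1)--(C3)}, $p$ is integrable, DP-GE stops almost surely, and $\hat x$ has density $p/\int p$. Moreover:
\begin{itemize}
\item[(i)] With probability at least $1-\zeta$, the first round draws $k = 0$, in which case it returns $m_0 + \sigma z$.
\item[(ii)] The sum of $Q_k^2$ over all rounds that draw an index $k \neq 0$ has expectation at most $\zeta$.
\item[(iii)] For every norm $|\cdot| \leq \norm{\cdot}$, we have $\EE |\hat x - m_0|^2 \leq \sigma^2 (\EE|z|^2 + \zeta)$.
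\end{itemize}
\end{prop}

For the centers \eqref{eq:centers}, let $\norm{k}_0$ count the non-zero coordinates of $k$, and choose
\begin{equation} \label{eq:params}
t = \sqrt{18 \ln \frac{14 d}{\epsilon\zeta}}, \quad \sigma = \frac{96\, t \Lambda \Delta}{\epsilon}, \quad c(k) = a\norm{k}_1 + \frac{t^2}{2} \norm{k}_0, \quad \pi(k) = k - \operatorname{sign}(k).
\end{equation}
This gives our main result, which is proved in Appendix \ref{app:main}.

\begin{thm} \label{thm:main}
With the choices \eqref{eq:centers} and \eqref{eq:params}, DP-GE is $\epsilon$-differentially private for $\Delta B_1$-adjacent solution maps. It calls the solver at $g = 0$ and, in expectation, at most $\zeta$ further times. With probability at least $1-\zeta$ it returns $\hat X(0) + \sigma z$. For every norm $|\cdot| \leq \norm{\cdot}$,
\begin{equation} \label{eq:error}
\big(\EE |\hat x - X(0)|^2\big)^{1/2} \leq \sigma \big( (\EE |z|^2)^{1/2} + 2 \big).
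\end{equation}
\end{thm}

\begin{rem}
Apart from the solver, the expected work is $O(d)$ scalar operations, counting a one-dimensional random draw or a Gaussian tail probability as one operation. Indeed, the coordinates of $k$ in step 1 are independent, the indices in step 2 can be listed by depth-first search in $O(dQ_k)$ operations, and step 3 needs one truncated normal variable.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} does not use monotonicity. It applies to every estimating equation $G_Y(x) = 0$ with bounded $L_1$ sensitivity for which all the maps $G_Y$ have $\Lambda$-Lipschitz inverses.
\end{rem}

\subsection{Analysis of general sensitivity sets} \label{sec:general}

The parent in \eqref{eq:params} relies on the orthogonality of the vertices of $B_1$. For a general set, we write a tilt as a sum of atoms at several scales, and make the coarser scales slightly cheaper. The parent discards at least half of the atoms at one scale and doubles the rest. The noise is then governed by the Gaussian width $w(K) = \EE \max_{u \in K} \ip{z}{u}$. The construction and the proof are in Appendix \ref{app:general}.

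\begin{thm} \label{thm:general}
For every symmetric convex body $K$ and every $\zeta \in (0,1]$, there is a version of DP-GE, with solver tolerance of order $\Lambda w(K)/d$ and with
\[
\sigma \leq \frac{C \Lambda\, w(K)}{\epsilon} \ln^2 \frac{2d}{\epsilon\zeta},
\]
for which all conclusions of Theorem \ref{thm:main} hold for $K$-adjacent solution maps.
\end{thm}

Here we count only solver calls, since the cost of listing the atoms depends on how $K$ is described.

\section{Differentially Private Equilibrium Algorithms} \label{sec:equilibrium}

We now return to problem \eqref{eq:problem} with $K = S_1 B_1$. We run DP-GE with $\Lambda = 1/\mu$, $\Delta = S_1/n$ and $\zeta = 1/d$.

We say that a non-private method has halving cost $W$ if, for every tilt and every starting point, it halves the distance to the solution with $W$ evaluations of $G_Y$ and of the resolvent of $R$. By Theorem \ref{thm:solvers}, we can take $W = O(\kappa)$ in general and $W = O(\sqrt\kappa)$ for minimization.

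\subsection{Distance to the solution} \label{sec:distance}

In high dimension, it helps to post-process $\hat x$. Fix any public dataset $Y_0 \in \mathcal{Y}^n$, and let $\tilde x$ solve the strongly monotone problem
\begin{equation} \label{eq:post}
0 \in G_{Y_0}(\tilde x) + R(\tilde x) + \partial h(\tilde x - \hat x), \qquad h = S_1 \norm{\cdot}_\infty.
\end{equation}
This step does not use $Y$. It is an operator analogue of the maximum norm projection of \cite{Ghazi}. The following theorem is proved in Appendix \ref{app:distance}.

\begin{thm} \label{thm:distance}
Suppose that Assumptions \ref{asmp:sens} and \ref{asmp:mono} hold with $K = S_1 B_1$, and let $\ell = \ln(2d/\epsilon)$. Then the pair $(\hat x, \tilde x)$ is $\epsilon$-differentially private, and
\[
\EE \norm{\hat x - x^\ast}_\infty \leq \frac{C S_1 \ell}{\mu n \epsilon}, \qquad
\EE \norm{\hat x - x^\ast}^2 \leq \frac{C d S_1^2 \ell}{\mu^2 n^2 \epsilon^2}, \qquad
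\EE \norm{\tilde x - x^\ast}^2 \leq \frac{C S_1^2 \ell}{\mu^2 n \epsilon}.
\]
Given a method with halving cost $W$ and a point within distance $D$ of $x^\ast$, the expected number of evaluations of $G_Y$ is at most $W \big(2 + \log_2(1 + \mu D n d/S_1)\big)$.
\end{thm}

The error bounds do not involve $L$, and the bound on the number of evaluations does not involve $\epsilon$. For a general $K$, Proposition \ref{prop:map} and Theorem \ref{thm:general} give
\begin{equation} \label{eq:generalrate}
\big(\EE \norm{\hat x - x^\ast}^2\big)^{1/2} \leq \frac{C \sqrt d\, w(K)\, \ell^2}{\mu n \epsilon}.
\end{equation}

\subsection{Multi-stage DP-GE} \label{sec:stages}

Converting distance into objective error or residual by smoothness would bring back the condition number. We avoid this by solving a sequence of better conditioned problems. Let $R = 0$, let $G_Y$ be $L$-Lipschitz, and put $T = \lceil \log_2 \kappa \rceil$ and $\mu_j = 2^j \mu$. Starting from $G_0 = G_Y$, stage $j = 0, \ldots, T$ applies DP-GE to $G_j$ with $\Lambda = 1/\mu_j$ and budget $\epsilon_j$. It publishes the result $x_j$ and sets
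\[
G_{j+1}(x) = G_j(x) + \mu_j (x - x_j).
\]
We state the errors in terms of
\[
\rho(\epsilon) = \frac{S_1}{n\epsilon} \sqrt{d \ln \frac{2d}{\epsilon}},
\]
which, up to the logarithm, is the error of a single evaluation of $G_Y$ with Laplace noise. A proof of the next theorem is given in Appendix \ref{app:stages}.

\begin{thm} \label{thm:stages}
Under the assumptions of Theorem \ref{thm:distance}, each of the following choices makes $(x_0, \ldots, x_T)$ $\epsilon$-differentially private.
\begin{itemize}
\item[(a)] If $\epsilon_j = \epsilon/(T+1)$, then
\begin{equation} \label{eq:residual}
\big(\EE \norm{G_Y(x_T)}^2\big)^{1/2} \leq C (T+1)\, \rho\Big(\frac{\epsilon}{T+1}\Big).
\end{equation}
\item[(b)] If $G_Y = \nabla F$ and $\epsilon_j = 2^{-j/3} \epsilon/5$, then
\[
\EE F(x_T) - \min F \leq C \ln\Big(\frac{2d}{\epsilon}\Big) \frac{d S_1^2}{\mu n^2 \epsilon^2}.
\]
With the accelerated gradient method as the solver, the expected number of gradient evaluations is $O\big(\sqrt\kappa\, [\ln(2d/\epsilon) + \ln(1 + \mu D n/S_1)]\big)$.
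\end{itemize}
Suppose instead that the maps $G_Y$ are only known to be monotone, and that $G_Y$ has a zero within distance $D$ of $\bar x$, where $D$ and $\bar x$ are public. If the scheme \textup{(a)} is applied to $G_Y(x) + \bar\mu (x - \bar x)$ with $\bar\mu = \rho(\epsilon)/D$ and $T = \lceil \log_2(1 + L/\bar\mu) \rceil$, then it is $\epsilon$-differentially private and \eqref{eq:residual} still holds for $G_Y$.
\end{thm}

\begin{rem}
For a saddle function that is $\mu$-strongly convex and $\mu$-strongly concave, the duality gap at $x$ is at most $\norm{G_Y(x)}^2/(2\mu)$. So \eqref{eq:residual} bounds the expected gap by $dS_1^2/(\mu n^2\epsilon^2)$ times logarithmic factors.
\end{rem}

\begin{rem}
The last scheme does not use $\mu$. If $F$ happens to be $\mu$-strongly convex, then $F(x) - \min F \leq \norm{\nabla F(x)}^2/(2\mu)$, and the bound in \textup{(b)} follows up to logarithmic factors. The solver is under no privacy constraint, so line searches and adaptive restarts such as \cite{FercoqQu} can be used unchanged. This answers the question on unknown $\mu$ in the conclusions of \cite{Kuru}, when only the outputs of the stages are published.
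\end{rem}

\section{Lower Bounds} \label{sec:lower}

We first compare Theorem \ref{thm:distance} with what any private algorithm can achieve. The simplest instance suffices:
\begin{equation} \label{eq:mean}
G(x;y) = \mu x - y, \qquad \mathcal{Y} = K/2, \qquad R = 0.
\end{equation}
Let $\operatorname{vr}(K)$ be the radius of the Euclidean ball with the same volume as $K$. The following are standard packing bounds \cite{HardtTalwar, Ghazi}. We include their proof in Appendix \ref{app:packing}.

\begin{prop} \label{prop:packing}
Let $d$ exceed a universal constant. On \eqref{eq:mean}, the output $\hat x$ of any $\epsilon$-differentially private algorithm satisfies the following bounds in the worst case over $Y$.
\begin{itemize}
\item[(a)] If $n\epsilon \geq d$, then $(\EE \norm{\hat x - x^\ast}^2)^{1/2} \geq c_0\, d \operatorname{vr}(K)/(\mu n \epsilon)$.
\item[(b)] If $K = S_1 B_1$ and $n \epsilon \geq \ln d$, then $\EE \norm{\hat x - x^\ast}_\infty \geq c_0 S_1 \ln d/(\mu n\epsilon)$.
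\item[(c)] If $K = S_1 B_1$ and $\ln d \leq n\epsilon \leq \sqrt d$, then $\EE \norm{\hat x - x^\ast}^2 \geq c_0 S_1^2 \ln d/(\mu^2 n \epsilon)$.
\end{itemize}
\end{prop}

Let $\epsilon \geq 1/d$ and $n\epsilon \geq \ln d$. By (b), the maximum norm bound in Theorem \ref{thm:distance} is optimal up to a constant. By (c), so is the mean squared error when $n\epsilon \leq \sqrt d$. For larger $n$, apply (a) to $\min\{d, \lfloor n\epsilon \rfloor\}$ coordinates and use $\operatorname{vr}(B_1) \geq d^{-1/2}$. This shows that the mean squared error is optimal up to a factor $O(\ln d)$. Part (a) also shows that \eqref{eq:generalrate} is optimal up to logarithms for every $L_p$ ball when $n \epsilon \geq d$, since these balls satisfy $w(K) \leq C\sqrt{d \ln d}\, \operatorname{vr}(K)$.

We turn to the running time. One might hope to stop DP-GE after polynomially many calls and to repair the privacy guarantee in some other way. The next theorem rules this out for all reductions.

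\begin{thm} \label{thm:worstcase}
Let $d \geq 8$ and $q \geq 1$. Consider an algorithm that is $\epsilon$-differentially private for $\Delta B_1$-adjacent solution maps and never makes more than $q$ calls to an exact solver. Let $m = \lceil \ln( 2q \lceil 12/\epsilon \rceil) \rceil$. If $m \leq d$, then
\[
\sup_X \big(\EE \norm{\hat x - X(0)}^2\big)^{1/2} \geq \frac{\Lambda \Delta\, d}{1440\, \epsilon \sqrt m}.
\]
In particular, for $\epsilon \geq 1/d$, an error of order $\Lambda\Delta\sqrt{d \ln d}/\epsilon$ requires $q \geq \exp(\Omega(d/\ln d))$.
\end{thm}

The proof, in Appendix \ref{app:worstcase}, plants thin random ridges on a constant map. The number of ridges can be multiplied while the maps stay adjacent. For an algorithm with few calls, this multiplies the contribution of the runs that find a ridge to the probability of any event, however rare. Privacy therefore forces the algorithm to ignore the ridges. It must then hide a shift of the solution in every Euclidean direction. DP-GE escapes this argument because step 2 examines all simpler indices, so that the same contribution is never counted twice.

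\section{Conclusions} \label{sec:conclusions}

We presented a reduction that makes any solver purely private, with about one call in expectation. For strongly monotone problems with bounded $L_1$ sensitivity, it gives the minimax error up to at most a logarithm, for every condition number. Acceleration then affects only the running time, and the privacy budget no longer has to be divided among the iterations.

Two questions remain open. We do not know whether the factor $\ln d$ in the mean squared error is necessary for monotone problems when $n\epsilon \geq d$. Also, the maps used for Theorem \ref{thm:worstcase} do not come from monotone operators. An algorithm that exploits monotonicity might therefore attain our rates in worst-case polynomial time.

\appendix

\section{Definitions and Known Results} \label{app:known}

\begin{defn}[$\epsilon$-Differential privacy \cite{DworkRoth}]
A randomized algorithm $\mathcal{A}$ is $\epsilon$-differentially private if $\PP(\mathcal{A}(Y) \in E) \leq e^\epsilon\, \PP(\mathcal{A}(Y') \in E)$ for every measurable set $E$ and all datasets $Y, Y'$ that differ in one record.
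\end{defn}

\begin{thm}[Composition \cite{DworkRoth}] \label{thm:composition}
If the $j$-th algorithm in a sequence is $\epsilon_j$-differentially private for every value of the earlier outputs, then the sequence of outputs, and any function of it, is $(\sum_j \epsilon_j)$-differentially private.
\end{thm}

\begin{thm}[Monotone operators \cite{Bauschke}] \label{thm:minty}
A continuous monotone map on $\RR^d$ is maximal monotone. A sum of two maximal monotone operators, one of which has domain $\RR^d$, is maximal monotone. The inverse of a maximal monotone operator that is $\mu$-strongly monotone is a $(1/\mu)$-Lipschitz function on $\RR^d$.
\end{thm}

\begin{thm}[Non-private solvers \cite{Tseng, BeckTeboulle}] \label{thm:solvers}
Let $G_Y$ be $L$-Lipschitz and $\mu$-strongly monotone. The forward-backward-forward method has halving cost $O(\kappa)$. If $G_Y$ is a gradient and $R$ is a subdifferential, the accelerated proximal gradient method has halving cost $O(\sqrt\kappa)$.
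\end{thm}

\begin{thm}[Convex hull representation \cite{Talagrand}] \label{thm:talagrand}
There is a universal constant $C_0$ with the following property. For every symmetric convex body $K \subset \RR^d$, there are vectors $\omega_1, \omega_2, \ldots$ with $\norm{\omega_i}^2 \leq 1/\ln(i+2)$ such that $K \subset C_0\, w(K)\, \overline{\operatorname{conv}}\{0, \omega_1, \omega_2, \ldots\}$.
\end{thm}

\begin{lem}[Sparse codes {\cite[Lemma 4.10]{Massart}}] \label{lem:codes}
For $1 \leq s \leq d/8$, there is a family of at least $\exp(c_0 s \ln(d/s))$ subsets of $\{1, \ldots, d\}$ of size $s$ whose pairwise symmetric differences have at least $s/2$ elements.
\end{lem}

\section{Omitted Proofs} \label{app:proofs}

\subsection{Proof of Proposition \ref{prop:sampler}} \label{app:sampler}

\begin{proof}
Let $Z = \sum_k e^{-c(k)/3}$ and $Z_1 = \sum_k e^{-c(k)}$. By (C1), $1 \leq Z_1 \leq Z \leq 1 + \zeta/(8d)$. Each index of length at most $c(k)$ contributes at least $e^{-c(k)/3}$ to $Z$. Hence
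\begin{equation} \label{eq:count}
Q_k \leq Z e^{c(k)/3}.
\end{equation}
In particular, the ordered indices form a sequence, and by (C1) it starts with $0$.

If $c(k) > b(k)$, the Gaussian tail bound gives $\gamma_k \leq e^{-t_k^2/2} = e^{b(k) - c(k)}$. Otherwise $\gamma_k = 1$. In both cases
\begin{equation} \label{eq:mass}
e^{-b(k)} \gamma_k \leq e^{-c(k)},
\end{equation}
so the number in step 4 is a probability. If $x \notin H_k$, then (C2) gives
\[
\ln \frac{p_k(x)}{p_{\pi(k)}(x)} = -\big(b(k) - b(\pi(k))\big) + v_k \frac{\ip{x - m_k}{u_k}}{\sigma} + \frac{v_k^2}{2} \leq 0.
\]
Since $\pi(k)$ precedes $k$, the function $(p_k - M_k)_+$ vanishes outside $H_k$.

The density with which one round returns $x$ is therefore
\[
\sum_k \frac{e^{-c(k)}}{Z_1} \cdot \frac{e^{b(k)} p_k(x) \mathbf{1}_{H_k}(x)}{\gamma_k} \cdot e^{c(k) - b(k)} \gamma_k \Big(1 - \frac{M_k(x)}{p_k(x)}\Big)_+
= \frac{1}{Z_1} \sum_k \big(p_k(x) - M_k(x)\big)_+ .
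\]
The terms of the last sum are the increments of the running maximum, so they add up to $p(x)$. Thus a round stops with probability $\int p/Z_1$. As $p \geq p_0$, we have $1 \leq \int p \leq Z_1$. The rounds are independent, so the algorithm stops almost surely and its output has density $p/\int p$.

The first round draws $0$ with probability $1/Z_1 \geq 1-\zeta$, and then it always stops. This is (i). The expected number of rounds is at most $Z_1$. Hence the index $k$ is drawn at most $e^{-c(k)}$ times in expectation. By \eqref{eq:count},
\[
\sum_{k \neq 0} e^{-c(k)} Q_k^2 \leq Z^2 (Z - 1) \leq \zeta,
\]
which is (ii).

For (iii), the output density is at most $p_0 + \sum_{k \neq 0} p_k \mathbf{1}_{H_k}$. The first term contributes $\sigma^2 \EE|z|^2$. For $k \neq 0$, use (C3), the Cauchy--Schwarz inequality and $\EE\norm{z}^4 \leq 3d^2$ to get
\[
\int_{H_k} \norm{x - m_0}^2 p_k(x)\, dx \leq 2\sigma^2 e^{-b(k)} \sqrt{\gamma_k} \big(\sqrt3\, d + b(k)^2\big) \leq 8 d \sigma^2 e^{-c(k)/2}.
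\]
The last step uses \eqref{eq:mass} and $b^2 e^{-b/2} \leq 2.2$. By (C1), these terms add up to at most $\zeta\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
We verify (C1)--(C3). Since $e^{-t^2/6} = (\epsilon\zeta/(14d))^3$,
\[
\sum_k e^{-c(k)/3} = \Big(1 + \frac{2 e^{-t^2/6}}{e^{a/3} - 1}\Big)^{2d} \leq \exp\Big(\frac{144 d^2 e^{-t^2/6}}{\epsilon}\Big) \leq e^{\zeta/(16d)} \leq 1 + \frac{\zeta}{8d}.
\]
This is (C1). For distinct indices $k$ and $l$, the Lipschitz property and the solver tolerance give
\begin{equation} \label{eq:lip}
\norm{m_k - m_l} \leq \Lambda\eta \big(\sqrt2 \norm{k - l} + 2\big) \leq 4\Lambda\eta \norm{k-l} = \frac{\sigma a}{2t} \norm{k - l}.
\end{equation}
Taking $l = 0$ proves (C3). Now let $s = \norm{k}_0 \geq 1$. Then $c(\pi(k)) < c(k)$, $b(k) - b(\pi(k)) = as$ and $t_k = t\sqrt s$. By \eqref{eq:lip}, $v_k \leq a\sqrt s/(2t)$. So
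\[
v_k t_k + \frac{v_k^2}{2} \leq \frac{as}{2} + \frac{a^2 s}{8t^2} \leq as,
\]
which is (C2).

Proposition \ref{prop:sampler} now gives the claims on the solver calls and on the Gaussian output. It also gives \eqref{eq:error}, since $\norm{m_0 - X(0)} \leq \Lambda\eta \leq \sigma$. By Proposition \ref{prop:privacy}, applied in both directions, $p' \leq e^{\epsilon/2} p$ and $\int p \leq e^{\epsilon/2} \int p'$. Hence the ratio of the two output densities is at most $e^\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}} \label{app:general}

\begin{proof}
\emph{Construction.} Take the vectors $\omega_i$ of Theorem \ref{thm:talagrand}, and put $\ell_i = \ln(i+2)$. Let
\[
\Delta = C_0 w(K), \qquad \eta = \Delta/d, \qquad a = \epsilon/(48d),
\]
and let the solver have tolerance $\Lambda\eta$. We use two kinds of atoms in $\RR^d \times \RR^d$. The tilt atoms are $(\ell_i \omega_i, 0)$, with size $\ell_i$. The $2d$ shift atoms are $(0, \pm e_i)$, with size $1$. Every atom $u$ has size at least $\max\{1, \norm{u}^2\}$.

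Let $\beta = C_1 \ln(2d/(\epsilon\zeta))$, with a large universal constant $C_1$. Let $J$ be the least non-negative integer with $a 2^J \geq \beta(J+1)$. Then $1 \leq J \leq C\ln(\beta/a)$. Put
\[
t = \sqrt{2\beta(J+1)}, \qquad \sigma = 8\Lambda\eta J t/a.
\]
Since $\sigma = 384 \Lambda\Delta J t/\epsilon$, it satisfies the stated bound.

An index is a tuple $k = (k_0, \ldots, k_J)$ of finite multisets of atoms, and the index $0$ has all of them empty. Let $s_j$ be the total size of the atoms in $k_j$. Define
\[
(g_k, h_k) = \eta \sum_{j=0}^J 2^j \sum_{u \in k_j} u, \qquad m_k = \hat X(g_k) + \Lambda h_k,
\]
and
\[
b(k) = a \sum_{j=0}^J \Big(2 - \frac jJ\Big) 2^j s_j, \qquad c(k) = \beta \sum_{j=0}^J s_j.
\]

\emph{Condition} (C1). For $\beta \geq 6$, we have
\[
\sum_u e^{-\beta \operatorname{size}(u)/3} \leq e^{2 - \beta/3} \Big( 2d e^{-2} + \sum_{i \geq 1} (i+2)^{-2} \Big) \leq 6d e^{-\beta/3}.
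\]
Summing one geometric series for each atom and each level gives
\[
\sum_k e^{-c(k)/3} \leq \exp\big(12 (J+1) d e^{-\beta/3}\big).
\]
If $C_1$ is large enough, the exponent is at most $\zeta/(16d)$, and (C1) follows.

\emph{Condition} (C2). Let $c(k) > b(k)$. Choose a level $j$ at which $s = s_j$ is largest, so that $s \geq 1$ and $c(k) \leq \beta(J+1)s$. Then $t_k \leq t\sqrt s$. Also $j < J$, since $j = J$ would give $b(k) \geq a2^J s \geq c(k)$.

Averaging over random signs shows that $k_j$ can be split into two parts whose sums differ by a vector of norm at most $\sqrt s$. Form $\pi(k)$ by discarding the part of larger total size and moving the other part to level $j+1$. This lowers the length, and it lowers the price by at least $a 2^j s/J$. The vector $(g_k, h_k)$ moves by at most $\eta 2^j \sqrt s$. As in \eqref{eq:lip},
\[
v_k \leq \frac{4\Lambda\eta 2^j \sqrt s}{\sigma} = \frac{a 2^j \sqrt s}{2Jt}.
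\]
By the minimality of $J$, we have $a2^j < t^2/2$. Therefore
\[
v_k t_k + \frac{v_k^2}{2} \leq \frac{a 2^j s}{2J} + \frac{a 2^j s}{16 J^2} \leq \frac{a 2^j s}{J}.
\]

\emph{Condition} (C3). For $k \neq 0$, we have $\norm{m_k - m_0} \leq 4\Lambda\eta \sum_j 2^j s_j \leq 4\Lambda\eta\, b(k)/a \leq \sigma b(k)$.

\emph{Privacy.} Fix $x$ and $k$, and let $X'$ be $K$-adjacent to $X$. Then $X'(g_k) = X(g_k + y)$ for some $y \in K$. The vector $y$ is within distance $\eta$ of a finite sum $\bar y = \Delta \sum_i \theta_i \omega_i$ with $\theta_i \geq 0$ and $\sum_i \theta_i \leq 1$. Let $N_i$ be independent Poisson variables with means $d\theta_i/\ell_i$. Then
\[
\EE \sum_i N_i \ell_i \leq d, \qquad \EE \Big\lVert \sum_i N_i \ell_i \omega_i - \bar y/\eta \Big\rVert^2 = \sum_i d\theta_i \ell_i \norm{\omega_i}^2 \leq d.
\]
For some outcome, both quantities inside the expectations are at most $2d$. Add $N_i$ copies of the $i$-th tilt atom to $k_0$, and let $g$ be the resulting tilt. Then
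\[
\hat X'(g_k) = \hat X(g) + \Lambda\eta r, \qquad \norm{r} \leq \sqrt{2d} + 3, \qquad \norm{r}_1 \leq 5d.
\]
By \eqref{eq:rounding}, adding at most $6d$ shift atoms to level $0$ gives an index $l$ with $\norm{x - m_l}^2 \leq \norm{x - m'_k}^2 + d\Lambda^2\eta^2/4$. The added atoms have total size at most $8d$, so $b(l) \leq b(k) + 16ad$. Hence
\[
\ln \frac{p'_k(x)}{p_l(x)} \leq 16ad + \frac{d\Lambda^2\eta^2}{8\sigma^2} \leq \frac\epsilon3 + \frac\epsilon6.
\]
Thus $p' \leq e^{\epsilon/2} p$, and we conclude as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:distance}} \label{app:distance}

\begin{proof}
Privacy follows from Proposition \ref{prop:map} and Theorems \ref{thm:main} and \ref{thm:composition}. We have $\sigma \leq C S_1 \sqrt\ell/(\mu n\epsilon)$. So the first two bounds follow from \eqref{eq:error}, together with $\EE\norm{z}_\infty^2 \leq C\ln(2d)$ and $\EE\norm{z}^2 = d$.

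The point $\tilde x$ exists by Theorem \ref{thm:minty}. Let $\xi \in (G_{Y_0} + R)(\tilde x)$ satisfy $-\xi \in \partial h(\tilde x - \hat x)$. The vector $\xi^\ast = G_{Y_0}(x^\ast) - G_Y(x^\ast)$ lies in $(G_{Y_0} + R)(x^\ast)$ and has $\norm{\xi^\ast}_1 \leq S_1$. By strong monotonicity and the subgradient inequality,
\[
\mu \norm{\tilde x - x^\ast}^2 \leq \ip{\xi - \xi^\ast}{\tilde x - x^\ast} \leq h(x^\ast - \hat x) - h(\tilde x - \hat x) + h(\tilde x - x^\ast) \leq 2 h(\hat x - x^\ast).
\]
So the third bound follows from the first.

The tolerance is $\tau = S_1/(\mu n d)$. The call at $g = 0$ needs at most $1 + \log_2(1 + D/\tau)$ halvings. We start every other call from $m_0$. For an index $l$, the initial distance is then at most $\tau(1 + \norm{l'}_1)$, so $\norm{l'}_1$ halvings suffice. If $c(l) \leq c(k)$, then all points on a shortest lattice path from $0$ to $l$ have length at most $c(k)$, and hence $\norm{l}_1 \leq Q_k$. A round that draws $k \neq 0$ therefore needs at most $Q_k^2$ halvings. By Proposition \ref{prop:sampler}(ii), these rounds add at most one halving in expectation.
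\end{proof}

\subsection{Proof of Theorem \ref{thm:stages}} \label{app:stages}

\begin{proof}
Given the earlier outputs, $G_j$ is $\mu_j$-strongly monotone and $(L + \mu_j)$-Lipschitz, and it has the same sensitivity as $G_Y$. In both cases $\sum_j \epsilon_j \leq \epsilon$, so privacy follows from Theorem \ref{thm:composition}. Let $x_j^\ast$ be the zero of $G_j$, and put $e_j = \norm{x_j - x_j^\ast}$. Theorem \ref{thm:distance} and strong monotonicity give
\begin{equation} \label{eq:stage}
\EE e_j^2 \leq \frac{C \rho(\epsilon_j)^2}{\mu_j^2}, \qquad \norm{x^\ast_{j+1} - x^\ast_j} \leq \frac{\norm{G_{j+1}(x_j^\ast)}}{\mu_{j+1}} = \frac{e_j}{2}.
\end{equation}

For (a), write $G_Y(x_T) = G_T(x_T) - \sum_{j<T} \mu_j (x_T - x_j)$. Since $L \leq \mu_T$ and $\sum_{j \leq i} \mu_j \leq 2\mu_i$,
\[
\norm{G_Y(x_T)} \leq 2\mu_T e_T + \sum_{j<T} \mu_j \Big( e_j + e_T + \frac12 \sum_{j \leq i < T} e_i \Big) \leq 3 \sum_{j \leq T} \mu_j e_j.
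\]
Now \eqref{eq:residual} follows from \eqref{eq:stage} and Minkowski's inequality.

For (b), let $F_0 = F$ and $F_{j+1}(x) = F_j(x) + \frac{\mu_j}{2} \norm{x - x_j}^2$. Evaluating $F_{j+1}$ at $x_j^\ast$ gives $\min F_{j+1} \leq \min F_j + \mu_j e_j^2/2$. By smoothness, $F(x_T) \leq F_T(x_T) \leq \min F_T + \mu_T e_T^2$. Hence
\[
\EE F(x_T) - \min F \leq \sum_{j \leq T} \mu_j \EE e_j^2 \leq \frac{C d S_1^2}{\mu n^2\epsilon^2} \sum_{j \geq 0} 2^{-j/3} \Big(j + \ln\frac{2d}{\epsilon}\Big),
\]
which is the claimed bound.

The cost of stage $0$ is given by Theorem \ref{thm:distance}. Stage $j \geq 1$ starts from $x_{j-1}$, at distance at most $3e_{j-1}/2$ from its solution. The data holder knows $e_{j-1}$ up to the solver tolerance. By Theorem \ref{thm:distance}, \eqref{eq:stage} and Jensen's inequality, the stage needs $O(j + \ln(2d/\epsilon))$ halvings in expectation. Its condition number is at most $3\kappa 2^{-j}$, so each halving costs $O(2^{-j/2}\sqrt\kappa)$ evaluations. Summing over $j$ completes (b).

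For the last claim, let $\bar G(x) = G_Y(x) + \bar\mu(x - \bar x)$, with zero $x^\circ$. This map is $\bar\mu$-strongly monotone for every dataset, which gives privacy. Let $x^\ast$ be a zero of $G_Y$ within distance $D$ of $\bar x$. Monotonicity gives $\ip{\bar x - x^\circ}{x^\circ - x^\ast} \geq 0$, and therefore $\norm{x^\circ - \bar x} \leq D$. Also $\bar\mu \norm{x_T - x^\circ} \leq \norm{\bar G(x_T)}$. So $\norm{G_Y(x_T)} \leq 2\norm{\bar G(x_T)} + \bar\mu D$, and we apply (a) to $\bar G$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:packing}} \label{app:packing}

\begin{proof}
Consider datasets with $k$ records equal to some $y \in K/2$ and all other records equal to zero. Their solutions are $ky/(\mu n)$. Suppose that $N > 2e^{\epsilon k}$ such solutions are pairwise at distance at least $r$ in some norm. Then on one of these datasets the error is at least $r/2$ with probability at least $1/2$. Otherwise, by privacy, the output on the zero dataset would fall in each of $N$ disjoint open balls with probability at least $e^{-\epsilon k}/2$.

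For (a), take $k = \lfloor d/(2\epsilon) \rfloor$. By comparing volumes, $K/2$ contains at least $e^d$ points at pairwise distance at least $\operatorname{vr}(K)/(2e)$. For (b), take $k = \lfloor \ln d/(2\epsilon) \rfloor$ and the $d$ vectors $y = S_1 e_i/2$. For (c), take $k = n$ and $s = \lceil C n\epsilon/\ln d \rceil$. Let $y$ be $S_1/(2s)$ times the indicator vector of a set from Lemma \ref{lem:codes}. For large $C$ and $d$, there are more than $2e^{n\epsilon}$ such vectors, and their pairwise distances are at least $S_1/\sqrt{8s}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worstcase}} \label{app:worstcase}

\begin{proof}
By scaling, we may assume $\Lambda = \Delta = 1$. Let $P_X$ be the output distribution on the map $X$, and let $P_x$ be the one on the constant map with value $x$. Put $N = \lceil 12/\epsilon \rceil$ and $h = 1/(12\sqrt m)$. Then $Nqe^{-m} \leq 1/2$. The main step is to prove that, for every measurable set $E$,
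\begin{equation} \label{eq:shift}
\norm{x - x'} \leq h \quad \Longrightarrow \quad P_{x'}(E) \leq e^{3\epsilon} P_x(E).
\end{equation}

Fix $x$, $x'$ and $E$. Call a solution map \emph{full} if $X(g + B_1)$ is the segment $[x,x']$ for every $g$. Any two full maps are adjacent. So, if $\alpha$ is the infimum of $P_X(E)$ over full maps, then
\begin{equation} \label{eq:full}
\alpha \leq P_X(E) \leq e^\epsilon \alpha \quad \text{for every full } X.
\end{equation}

We construct random full maps. Let $\theta_1, \ldots, \theta_N$ be uniform on $[0,1/m]^m$, independent of each other and of the random bits of the algorithm. Define
\[
\Gamma_i = \{g \in \RR^d : (g_1, \ldots, g_m) \in \theta_i + \ZZ^m/m\}, \qquad U_i = \{g : \operatorname{dist}(g, \Gamma_i) < h\}.
\]
The unit ball of $\RR^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence, for every fixed $g$,
\begin{equation} \label{eq:hit}
\PP(g \in U_i) \leq (mh)^m (2\pi e/m)^{m/2} = (\sqrt{2\pi e}/12)^m \leq e^{-m}.
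\end{equation}
For a non-empty set $I \subset [N] = \{1, \ldots, N\}$, let
\[
X_I(g) = x + (x' - x) \max_{i \in I} \big(1 - \operatorname{dist}(g, \Gamma_i)/h\big)_+ .
\]
This map is $1$-Lipschitz. Every set $g + B_1$ contains the cube $g + [0,1/m]^m \times \{0\}$. The cube meets each $\Gamma_i$, and the sets $U_i$ together cover at most a fraction $Ne^{-m} < 1$ of it. So $X_I$ takes both values $x$ and $x'$ on the cube, and by continuity it is full.

Let $\chi$ be the probability that the run on $X_{\{1\}}$ queries a point of $U_1$ and has its output in $E$. A run that does not query $U_1$ coincides with the run on the constant map $x$. So \eqref{eq:full} gives
\[
\alpha \leq P_x(E) + \chi.
\]

Next, the run on $X_{\{i\}}$ is independent of the $\theta_j$ with $j \neq i$. By \eqref{eq:hit}, conditionally on this run, its queries avoid all the other sets $U_j$ with probability at least $1 - Nqe^{-m} \geq 1/2$. In that case it is also the run on $X_{[N]}$. Thus, for each $i$, with probability at least $\chi/2$ the run on $X_{[N]}$ queries $U_i$, queries no other $U_j$, and has its output in $E$. These $N$ events are disjoint, so $N\chi/2 \leq e^\epsilon\alpha$ by \eqref{eq:full}. It follows that $\chi \leq \epsilon\alpha/2$, and hence
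\[
\alpha \leq \frac{P_x(E)}{1 - \epsilon/2} \leq e^\epsilon P_x(E).
\]

Now exchange $x$ and $x'$ in the definition of $X_{\{1\}}$. The new map is also full. Conditionally on the run on the constant map $x'$, its queries avoid $U_1$ with probability at least $1 - qe^{-m} \geq 1 - \epsilon/24 \geq e^{-\epsilon}$. Therefore $e^{-\epsilon} P_{x'}(E) \leq e^\epsilon\alpha$. This proves \eqref{eq:shift}.

Finally, suppose that the root mean squared error is at most $r > 0$ on every constant map. The ball of radius $8r$ around the origin contains $2^d$ points at pairwise distance more than $4r$. For each such point $x$, the ball of radius $2r$ around $x$ has $P_x$-probability at least $1/2$, and these balls are disjoint. Applying \eqref{eq:shift} along the segment from $x$ to the origin gives
\[
2^{d-1} \leq e^{3\epsilon\lceil 8r/h \rceil}.
\]
For $d \geq 8$, this implies $24\epsilon r/h \geq (d-1)\ln 2 - 3 \geq d/5$. Hence $r \geq d/(1440\,\epsilon\sqrt m)$.
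\end{proof}

\end{document}
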